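# Sorted Particle Denoising Diffusion Samplers under Fine Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Particle Denoising Diffusion Sampler (PDDS) corrects a guided diffusion by weighting and resampling $N$ particles over $K$ time steps. Its theory for fine discretizations uses sorted stratified resampling and sends $N$ to infinity before $K$. We ask what happens when $N$ and $K$ grow together. In dimension $d\ge3$, we show that with Hilbert sorting the mean squared error is
$$\frac1N+\Big(\frac{\min(K,N)}{N^2}\Big)^{d/(2d-2)},$$
up to constants and a logarithmic factor in the lower bound. The Monte Carlo rate holds if and only if $K=O(N^{2/d})$, so the two limits do not commute. The lower bound holds for every injective sorting function, so the Hilbert curve has the best exponent. Both bounds come from one entropy inequality, which forces the particles to cluster. Finally, resampling only about $N^{1/d}$ times restores both the Monte Carlo rate and the asymptotic variance of PDDS, uniformly in $K$.

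## 1. Introduction

Let $p_0$ be the standard Gaussian density on $\mathbb R^d$, and write a target density as
$$\pi(x)=\frac{p_0(x)g_0(x)}{\mathcal Z},\qquad \mathcal Z=\int p_0(x)g_0(x)\,dx .$$
PDDS (Phillips et al., 2024) estimates $\pi$ and $\mathcal Z$ by moving $N$ particles through $K$ steps of an approximate denoising diffusion. Importance weights and resampling correct the approximation.

With multinomial resampling at every step, the asymptotic variance diverges with $K$. Phillips et al. therefore analyse stratified resampling after sorting the particles by an injective map $\theta:\mathbb R^d\to\mathbb R$, such as the pseudo-inverse of the Hilbert curve. As $N\to\infty$, the resampling noise disappears from the asymptotic variance. What remains is a constant $\zeta_K^2$, which stays bounded as $K\to\infty$.

That analysis does not say how many particles a given discretization needs. Nor does it distinguish one injective $\theta$ from another. We address both points:

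1. We bound the error of Hilbert-sorted PDDS for all $N$ and $K$.
2. We prove a lower bound with the same exponent for every injective $\theta$.
3. We give a resampling schedule that attains $\zeta_K^2$ uniformly in $K$.
4. We introduce an entropy inequality that limits the noise of any unbiased resampling scheme at every spatial scale.

The proofs are in the Appendix.

## 2. Sorted Particle Denoising Diffusion Sampler

### 2.1 Diffusion and potentials

We use the constant noise schedule on $[0,T]$. Put $\kappa_t=e^{-t}$ and $\lambda_t=1-e^{-2t}$, and let
$$P_tf(x)=\mathbb E f(\kappa_tx+\sqrt{\lambda_t}\,\xi),\qquad \xi\sim p_0 .$$
The noised target is $\pi_t=p_0g_t/\mathcal Z$, where $g_t=P_tg_0$. PDDS replaces $g_t$ by an approximation $\hat g_t=e^{u_t}$ and tracks $\hat\pi_t\propto p_0\hat g_t$. We make the following assumption throughout.

**Assumption 2.1.** The function $u$ is smooth on $[0,T]\times\mathbb R^d$, vanishes for $|x|\ge A_0$, and is not identically zero. Moreover $\hat g_0=g_0$ and $\hat g_T=1$.

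Targets of this form are dense in total variation among all densities. The usual guidance approximation $u_t(x)=\log g_0(\kappa_tx)$ is allowed, once it is smoothly switched off near $t=T$.

### 2.2 From potentials to particles

Let $\delta=T/K$, $t_k=k\delta$, $\kappa=\kappa_\delta$ and $\alpha=\lambda_\delta$. A subscript $k$ stands for $t_k$. Define
$$p(y|x)=\mathcal N(y;\kappa x,\alpha I),\qquad \hat\pi_k(y|x)=\mathcal N(y;\kappa x+\alpha\nabla u_{k+1}(x),\alpha I).$$
We study PDDS without its optional MCMC step.

**Algorithm 1 (sorted PDDS).** Draw $X_K^1,\dots,X_K^N$ independently from $p_0$ and set $\hat Z_K=1$. For $k=K-1,\dots,0$:

- *Move.* Draw $\tilde X_k^i\sim\hat\pi_k(\cdot|X_{k+1}^i)$ independently.
- *Weight.* With $x=X^i_{k+1}$ and $y=\tilde X^i_k$, set
$$w^i=\frac{\hat g_k(y)\,p(y|x)}{\hat g_{k+1}(x)\,\hat\pi_k(y|x)} .$$
Let $\bar w$ be the mean of the $w^i$, and set $\hat Z_k=\bar w\hat Z_{k+1}$.
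- *Sort.* List the $\tilde X_k^i$ as $y_1,\dots,y_N$ in increasing order of $\theta$. Let $a_j$ be the weight of $y_j$ divided by $\bar w$, and put $S_j=a_1+\dots+a_j$.
- *Resample.* Draw independent $U_n$, uniform on the strata $[n-1,n)$. Set $X_k^n=y_j$ when $S_{j-1}\le U_n<S_j$.

Return $\hat Z_0$ and the empirical measure $\hat\pi^N$ of $X_0^{1:N}$.

### 2.3 Sorting functions

A *sorting function* is an injective Borel map $\theta:\mathbb R^d\to\mathbb R$. Let $\psi:\mathbb R^d\to(0,1)^d$ apply the logistic function to each coordinate. We call $\theta$ *dyadic* if, after a Lebesgue-null set is removed, the preimage under $\psi$ of each dyadic cube is an interval for the order induced by $\theta$.

The Hilbert curve fills each dyadic cube during a single time interval. Hence its Borel pseudo-inverse (Gerber et al., 2019, Proposition 2), composed with $\psi$, is dyadic.

## 3. Theoretical Results

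Write $\|f\|_{\rm BL}=\sup|f|+\operatorname{Lip}(f)$. We measure the error by
$$\mathcal E_{N,K}=\sup_{\|f\|_{\rm BL}\le1}\mathbb E(\hat\pi^Nf-\pi f)^2,\qquad \mathcal V_{N,K}=\operatorname{Var}(\hat Z_0/\mathcal Z).$$
From now on $d\ge3$, and
$$R=\min(K,N),\qquad \ell=\frac{R}{N^{2/d}},\qquad \gamma=\frac d{2d-2}.$$
Note that $\ell^\gamma/N=(R/N^2)^\gamma$. Positive constants $c,C$ may depend on $d,T,u,\theta$, but never on $N$ or $K$.

### 3.1 Resampling at every step

**Hilbert sorting.** The error is bounded uniformly over all discretizations.

**Theorem 3.1.** *If $\theta$ is dyadic, then for all $N$ and $K$,*
$$\mathcal E_{N,K}+\mathcal V_{N,K}\le C\,\frac{1+\ell^\gamma}{N}.$$

**Arbitrary sorting.** No choice of $\theta$ improves the exponent. Put
$$\mathcal R_{N,K}=\frac1N\Big[1+\Big(\frac{\ell}{\log^2(e+\ell)}\Big)^{\gamma}\Big].$$

**Theorem 3.2.** *Let $\theta$ be any sorting function. There is $N_0$ such that the following hold for all $N\ge N_0$ and all $K$.*

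*(i) $\mathcal E_{N,K}\ge c\,\mathcal R_{N,K}$.*

*(ii) There are $F\in C_c^\infty(\mathbb R^d;\mathbb R^m)$ with $p_0F=0$ and a smooth function $\eta$ with $\eta(0)=1$, both independent of $N$ and $K$, with the following property. For every sufficiently small $a>0$ and every $v\in[-a,a]^m$, the potentials $\hat g_t+\eta(t)\,v\cdot F$ satisfy Assumption 2.1 for the target $p_0(g_0+v\cdot F)/\mathcal Z$. Let $\mathcal V^v_{N,K}$ be the corresponding variance. For every $\varepsilon>0$, the proportion of $v\in[-a,a]^m$ with*
$$\mathcal V^v_{N,K}\le\varepsilon^2\,\mathcal R_{N,K}$$
*is at most $C\varepsilon/a$.*

Part (i) holds for every model satisfying Assumption 2.1. Part (ii) gives the same bound for the normalizing constant, for most small perturbations of the model within a finite-dimensional family. Combining the two theorems gives the following.

**Corollary 3.3.** *For Hilbert sorting, $\mathcal E_{N,K_N}=O(1/N)$ if and only if $K_N=O(N^{2/d})$. If $K=\lceil N^s\rceil$, the error is as follows.*

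| Range of $s$ | $\mathcal E_{N,K}$ |
|---|---|
| $0\le s\le 2/d$ | of order $N^{-1}$ |
| $2/d<s<1$ | $N^{-(2-s)d/(2d-2)+o(1)}$ |
| $s\ge1$ | $N^{-d/(2d-2)+o(1)}$ |

Thus the error under a very fine discretization is about $N^{-3/4}$ for $d=3$ and $N^{-2/3}$ for $d=4$. By the Borel–Cantelli lemma with $\varepsilon=\log^{-2}N$, the same exponents hold for $\mathcal V^v_{N,K}$ along $N=2^n$, for almost every $v$.

### 3.2 Resampling less often

Let $\pi_k(y|x)=p(y|x)g_k(y)/g_{k+1}(x)$ be the exact backward kernel. The constant in Proposition 3.2 of Phillips et al. (2024) is
$$\zeta_K^2=\chi^2(\pi_T\|p_0)+\sum_{k=0}^{K-1}\int\frac{\pi_{k+1}(x)^2}{\hat\pi_{k+1}(x)}\,\chi^2\big(\pi_k(\cdot|x)\,\|\,\hat\pi_k(\cdot|x)\big)\,dx .$$
Modify Algorithm 1 so that it resamples only when $k$ is a multiple of $b$, and accumulates the weights in between.

**Theorem 3.4.** *If $\theta$ is dyadic, the modified algorithm satisfies*
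$$\big|N\mathcal V_{N,K}-\zeta_K^2\big|\le C\Big(\frac{b-1}{K}+N^{-1/2}+\Big\lceil\frac Kb\Big\rceil N^{-2/d}\Big).$$
*In particular, the choice $b=\lceil KN^{-1/d}\rceil$ gives $\sup_K|N\mathcal V_{N,K}-\zeta_K^2|\le CN^{-1/d}$.*

The case $b=1$ shows that $\zeta_K^2$ describes Algorithm 1 whenever $K=o(N^{2/d})$.

## 4. Entropy and Clustering

### 4.1 An entropy inequality

Consider the unnormalized particle measures before and after resampling, with the potential divided out:
$$\tilde\nu_k(F)=\frac{\hat Z_k}N\sum_j a_j\frac{F(y_j)}{\hat g_k(y_j)},\qquad \nu_k(F)=\frac{\hat Z_k}N\sum_n\frac{F(X_k^n)}{\hat g_k(X_k^n)} .$$
Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, and let $\mathrm{KL}(\rho'|\rho)=\int(\rho'\log(\rho'/\rho)-\rho'+\rho)$.

**Proposition 4.1.** *For Algorithm 1 with any unbiased resampling scheme, and every $\sigma\in(0,1]$,*
$$\sum_{k=0}^{K-1}\mathbb E\,\mathrm{KL}(\nu_k*\phi_\sigma\,|\,\tilde\nu_k*\phi_\sigma)\le C\sigma^{-2}.$$

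Resampling lowers the entropy of the cloud at scale $\sigma$, and diffusion restores it at rate at most $d/\sigma^2$. If a scheme is too noisy for an evenly spread cloud, the cloud must change shape.

### 4.2 Mechanism behind the exponent

This subsection is a heuristic guide to the proofs.

Stratified resampling passes excess weight along the sorted list. Each link between consecutive particles then exchanges mass with variance about $R/N^2$ per unit time.

Suppose that $n$ cells of side $s$ each contain an endpoint of a link longer than $s$. Their average mass is at most $1/n$, so entropy is lost at rate at least $Rn^2/N^2$. Proposition 4.1 forces
$$n\lesssim \frac{N}{\sqrt R\,s},$$
which is the covering number of a one-dimensional set. This is smaller than $s^{-d}$ below the scale $s_*=(R/N^2)^{1/(2d-2)}$. The cloud therefore breaks into about $s_*^{-d}$ clusters, and its error is $s_*^d=(R/N^2)^\gamma$.

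## 5. Related Work

Hilbert sorting entered sequential Monte Carlo with Gerber & Chopin (2015). Gerber et al. (2019) and Webber (2019) showed that it removes resampling noise asymptotically when the number of steps is fixed. Webber noted that its pre-asymptotic variance is hard to estimate.

The closest quantitative result is due to Li et al. (2022); see He & Owen (2016) for the analogous quadrature rate. Li et al. bound the variance of one Hilbert resampling step on the unit cube by $CN^{-1-2/d}$. They also show that no ordering improves this in the worst case over particles and weights. The variance term in the Wasserstein scheme of Li et al. (2026) has the same order for full-dimensional targets.

Summing the one-step bound gives $KN^{-1-2/d}$, which diverges with $K$. Theorem 3.1 is of smaller order as soon as $K\gg N^{2/d}$. Theorem 3.2 concerns the clouds that the algorithm actually produces in a fixed model, which a worst-case bound for one step does not control.

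Chopin et al. (2022) study the opposite limit, $K\to\infty$ with $N$ fixed. For stratified resampling with particles ordered by their weights, they show that the limiting jump rates are partial sums of centred potentials. The quantities $S_j-j$ play that role here. Zhu et al. (2026) exhibit a bias of order $K/N$ under multinomial resampling. By contrast, continuous-time systems based on independent killing keep the Monte Carlo rate (Rousset, 2006). Resampling at fixed intervals under refinement was considered by Künsch (2005). Theorem 3.4 adds a frequency at which the sorted constant is attained.

Our proofs use the standard martingale decomposition of particle errors (Del Moral, 2004) and the data processing inequality (Cover & Thomas, 2006). They also use the formula for the length of a minimal spanning tree in terms of component counts (Avram & Bertsimas, 1992).

## 6. Discussion

For $d\ge3$, sorted resampling at every step loses the Monte Carlo rate beyond $K\asymp N^{2/d}$, and resampling less often repairs this. There is no conflict with the propositions of Phillips et al. (2024), which send $N$ to infinity first. Their experiments use adaptive systematic resampling, which we do not analyse.

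Our bounds differ by a factor $\log^{d/(d-1)}(e+\ell)$, and we do not know which is sharp. For $\hat Z_0$, the lower bound is proved for most perturbations of a target, not for every target. We do not cover unbounded potentials, MCMC moves, or orderings that depend on $N$ or on the weights. The dependence of the constants on $d$ is not tracked.

# Appendix

Appendix A collects basic estimates, and Appendix B proves the entropy inequality. Appendices C, D and E prove Theorems 3.1, 3.2 and 3.4.

We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$. The $\sigma$-fields $\tilde{\mathcal F}_k$ and $\mathcal F_k$ record the run up to just before and just after resampling at step $k$. For a random element $Y$ of a separable Hilbert space, $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$.

## A. Error Formulae for Sorted PDDS

### A.1 Weights

At step $k$, define
$$D_k^2=\frac1N\sum_j(a_j-1)^2,\qquad G_k=\{\min_ja_j\ge1/2\}.$$
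Put $V_t=\Delta u_t+|\nabla u_t|^2-x\cdot\nabla u_t-\partial_tu_t$.

**Lemma A.1.** *Let $q\ge1$. Uniformly in $x$, the weight $w$ of a particle started from $x$ satisfies*
$$\|w-1\|_q\le C_q\delta,\qquad \mathbb Ew=1+\delta V_{k+1}(x)+O(\delta^{3/2}).$$
*Moreover,*
$$\|\hat Z_k^{\pm1}\|_q\le C_q,\quad \|D_k\|_q\le C_q\delta,\quad \mathbb P(|\log\hat Z_0|>C)\le CN^{-4}.$$
*If $K\ge N^{2/d}$, then $\mathbb P(G_k^c)\le CK^{-2}$.*

*Proof.* Evaluate derivatives of $u$ at $(t_{k+1},x)$, and write $y=\kappa x+\alpha\nabla u+\sqrt\alpha\,\xi$. Then
$$\mathsf L:=\frac{p(y|x)}{\hat\pi_k(y|x)}=\exp\big(-\sqrt\alpha\,\nabla u\cdot\xi-\tfrac\alpha2|\nabla u|^2\big),$$
and $\log w=u_k(y)-u_{k+1}(x)+\log\mathsf L$.

The map $(s,x)\mapsto u_{t-s}(e^{-s}x)$ has uniformly bounded derivatives, because $u$ has compact support. Expand $u_k$ around $\kappa x$. The terms of order $\sqrt\delta$ cancel, leaving
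$$\log w=\delta\big(\xi^\top\nabla^2u\,\xi+|\nabla u|^2-x\cdot\nabla u-\partial_tu\big)+O\big(\delta^{3/2}(1+|\xi|^3)\big).$$
Stopping one order earlier gives $|\log w|\le C\delta(1+|\xi|^2)$. Since $u$ and $\nabla u$ are bounded, also $|\log w|\le C(1+|\xi|)$. Hence
$$|w^{\pm q}-1|\le C_q\,\delta\, e^{C_q|\xi|},$$
and the first two claims follow.

Jensen's inequality gives $\mathbb E[\bar w^{\pm q}|\mathcal F_{k+1}]\le1+C_q\delta$, which bounds the moments of $\hat Z_k^{\pm1}$. Hölder's inequality gives $\|w^i/\bar w-1\|_q\le C_q\delta$. This bounds $D_k$ and yields $\mathbb P(G_k^c)\le C_qN\delta^q$, in which we take $q=2+d/2$.

Finally, $|\log\hat Z_0|$ is at most the average of $NK$ independent copies of $Ce^{C|\xi|}$. The eighth-moment bound for centred averages gives the remaining claim. ∎

### A.2 Stratified resampling

Given $\tilde{\mathcal F}_k$, the $X_k^n$ are independent with laws $m_n$, where $m_n(y_j)$ is the length of $[S_{j-1},S_j)\cap[n-1,n)$. Define
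$$\Gamma_k=\frac1{2N^2}\sum_nm_n\otimes m_n,\qquad \Gamma_k^s(B)=\Gamma_k\{(x,y):x\in B,\ |x-y|\ge s\}.$$
Let $e_j=\operatorname{dist}(S_j,\mathbb Z)$.

**Lemma A.2.**

*(a) $m_n\otimes m_n(x\ne y)\le\min(1,4ND_k)$.*

*(b) On $G_k$, we have $\Gamma_k\{(y_j,y_{j+1})\}\ge e_j/(4N^2)$ for $j<N$.*

*(c) On $G_k$, we have $\nu_k\le5\tilde\nu_k$.*

*Proof.* (a) Since $|S_j-j|\le ND_k$ for all $j$, we have $m_n(y_n)\ge1-2ND_k$.

(b) Suppose $n-1<S_j<n$. Then $m_n(y_j)=\min(a_j,S_j-n+1)$ and $m_n(y_{j+1})=\min(a_{j+1},n-S_j)$. One of these is at least $e_j$ and the other is at least $1/2$.

(c) An interval of length $a_j$ meets at most $a_j+2\le5a_j$ strata. ∎

### A.3 Variance decomposition

**Lemma A.3.** *We have $\mathbb E\nu_k=\mathbb E\tilde\nu_k=p_0$. For Lipschitz $F$ with values in a separable Hilbert space,*
$$\operatorname{Var}\nu_k(F)=\frac1N\operatorname{Var}_{p_0}(P_{T-t_k}F)+\sum_{l=k}^{K-1}(\mathrm{Mov}_l+\mathrm{Res}_l)(P_{t_l-t_k}F),\tag{1}$$
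*where*
$$\mathrm{Mov}_l(F)=\mathbb E\operatorname{Var}(\tilde\nu_l(F)|\mathcal F_{l+1})\le\frac{C\delta}N\|F\|_{\rm BL}^2,$$
$$\mathrm{Res}_l(F)=\mathbb E\Big[\hat Z_l^2\int\Big\|\frac{F(x)}{\hat g_l(x)}-\frac{F(y)}{\hat g_l(y)}\Big\|^2d\Gamma_l\Big].$$

*Proof.* By the definition of the weights,
$$\tilde\nu_l(F)=\frac{\hat Z_{l+1}}N\sum_i\frac{\mathsf L^iF(\tilde X_l^i)}{\hat g_{l+1}(X_{l+1}^i)}.$$
Together with the unbiasedness of resampling, this gives
$$\mathbb E[\tilde\nu_l|\mathcal F_{l+1}]=\nu_{l+1}P_\delta,\qquad \mathbb E[\nu_l|\tilde{\mathcal F}_l]=\tilde\nu_l.\tag{2}$$
Since $p_0P_\delta=p_0$, the means are as stated. Two applications of Cauchy–Schwarz give
$$\mathbb E[\nu_k(|x|)^2]\le\mathbb E[\nu_k(1)^3]^{1/2}\,p_0(|x|^4)^{1/2}\le C.\tag{3}$$
So $\nu_k(F)$ is square integrable, and (1) follows from the orthogonality of the martingale increments given by (2).

The formula for $\mathrm{Res}_l$ follows from conditional independence. So does the bound on $\mathrm{Mov}_l$, because $\mathbb E\|\mathsf LF(y)-F(\kappa x)\|^2\le C\delta\|F\|_{\rm BL}^2$. ∎

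Put
$$q_l=\mathbb E\Big[\hat Z_l^2\int\min(|x-y|,1)^2\,d\Gamma_l\Big].$$
Since $P_t$ contracts $\|\cdot\|_{\rm BL}$, equation (1) gives
$$\operatorname{Var}\nu_k(F)\le C\|F\|_{\rm BL}^2\Big(N^{-1}+\sum_lq_l\Big).\tag{4}$$

We have $\hat Z_0=\nu_0(g_0)$. For $\|f\|_{\rm BL}\le1$ and $F=g_0(f-\pi f)$, the variable $\nu_0(F)=\hat Z_0(\hat\pi^Nf-\pi f)$ is centred. Splitting on the event $|\log\hat Z_0|\le C$ and using Lemma A.1, we obtain
$$c\operatorname{Var}\nu_0(F)-CN^{-2}\le\mathbb E(\hat\pi^Nf-\pi f)^2\le C\operatorname{Var}\nu_0(F)+CN^{-2}.\tag{5}$$

## B. Proof of Proposition 4.1

For a finite measure $\nu$, put $\mathcal H(\nu)=\int\rho\log\rho$, where $\rho=\nu*\phi_\sigma$. This functional is convex. The expectations below are finite by the moment bounds of Appendix A.

Write $\nu=m\operatorname{Law}(X)$, and let $\mathrm I$ denote mutual information. Then
$$\mathcal H(\nu)=m\log m-m\,\mathrm I(X;X+\sigma\xi)-\tfrac{md}2\log(2\pi e\sigma^2),$$
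$$\mathcal H(\nu P_\delta)=m\log m-m\,\mathrm I\big(X;\kappa X+\sqrt{\sigma^2+\alpha}\,\xi\big)-\tfrac{md}2\log\big(2\pi e(\sigma^2+\alpha)\big).$$
The second observation of $X$ can be obtained from the first by multiplying by $\kappa$ and adding independent Gaussian noise. Data processing and $\alpha\le2\delta$ therefore give
$$\mathcal H(\nu P_\delta)\ge\mathcal H(\nu)-md\delta/\sigma^2 .$$
By (2), Jensen's inequality and $\mathbb E\nu_{k+1}(1)=1$,
$$\mathbb E\mathcal H(\tilde\nu_k)\ge\mathbb E\mathcal H(\nu_{k+1})-d\delta/\sigma^2 .$$
Because resampling is unbiased,
$$\mathbb E\mathcal H(\nu_k)-\mathbb E\mathcal H(\tilde\nu_k)=\mathbb E\,\mathrm{KL}(\nu_k*\phi_\sigma|\tilde\nu_k*\phi_\sigma).$$
Summing over $k$ bounds the sum in the proposition by
$$dT/\sigma^2+\mathbb E\mathcal H(\nu_0)-\mathbb E\mathcal H(\nu_K).$$
Convexity gives $\mathbb E\mathcal H(\nu_K)\ge\mathcal H(p_0)\ge-C$. Nonnegativity of $\mathrm I$ gives $\mathbb E\mathcal H(\nu_0)\le C+d\log(1/\sigma)$. This proves the proposition. ∎

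We will use it in a discrete form. For $z\in\mathbb Z^d$, let $\square_z=z+[0,1)^d$. For $s\in(0,1]$, cut each $\square_z$ into cubes of side $1/\lceil3\sqrt d/s\rceil$. Call this partition $\mathcal B_s$. Its cubes have diameter at most $s/3$ and volume at least $cs^d$. Let $\bar p=\mathcal N(0,2I)$.

**Lemma B.1.** *For any sorting function, any deterministic union $U$ of unit cubes $\square_z$, and any random variables $Y_k\ge0$,*
$$\sum_k\mathbb E\Big[1_{G_k}Y_k\hat Z_k\sum_{B\in\mathcal B_s,\,B\subset U}\Gamma_k^s(B)^{1/2}\Big]\le\frac{C\sqrt K}s\,\bar p(U)^{1/4}\max_k\|Y_k\|_8 .$$

*Proof.* Take $\sigma=\epsilon s$ for a small constant $\epsilon\le1$. Put $\rho_k=\tilde\nu_k*\phi_\sigma$, $\rho_k'=\nu_k*\phi_\sigma$ and $\rho_k(B)=\int_B\rho_k$.

If $x,x'\in B$ and $|x-y|\ge s$, then $|x'-x|\le s/3$ and $|x'-y|\ge2s/3$. Since $u$ is bounded, we can fix $\epsilon$ so that, for all such points,
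$$\frac{\phi_\sigma(x'-x)}{\hat g_k(x)}-\frac{\phi_\sigma(x'-y)}{\hat g_k(y)}\ge cs^{-d}.$$
Hence $\operatorname{Var}(\rho_k'(x')|\tilde{\mathcal F}_k)\ge cs^{-2d}\hat Z_k^2\Gamma_k^s(B)$ for all $x'\in B$.

Next, $a\log(a/b)-a+b\ge(a-b)^2/(2\max(a,b))$ for $a,b>0$. On $G_k$ we have $\rho_k'\le5\rho_k$ by Lemma A.2(c). Also $\int_B\rho_k^{-1}\ge|B|^2/\rho_k(B)$. Proposition 4.1 thus implies
$$\sum_k\mathbb E\Big[1_{G_k}\hat Z_k^2\sum_{B\in\mathcal B_s}\frac{\Gamma_k^s(B)}{\rho_k(B)}\Big]\le Cs^{-2}.$$
By Cauchy–Schwarz, the left side in the lemma is at most $Cs^{-1}\big(\sum_k\mathbb E[Y_k^2\rho_k(U)]\big)^{1/2}$. Finally,
$$\mathbb E[Y_k^2\rho_k(U)]\le\mathbb E[Y_k^4\rho_k(\mathbb R^d)]^{1/2}\,\mathbb E[\rho_k(U)]^{1/2}\le C\|Y_k\|_8^2\,\bar p(U)^{1/2},$$
because $\mathbb E\rho_k=p_0*\phi_\sigma\le C\bar p$. ∎

## C. Proof of Theorem 3.1

The dyadic property enters only through the following lemma.

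**Lemma C.1.** *If $\theta$ is dyadic, $B\in\mathcal B_s$ and $B\subset\square_z$, then almost surely*
$$\Gamma_k^s(B)\le Ce^{d|z|}N^{-2}\min(1,ND_k).$$

*Proof.* Let $x\in B$ and $|x-y|\ge s$. Some coordinate differs by at least $s/\sqrt d$, so $|\psi(x)-\psi(y)|_\infty\ge cse^{-|z|}$. Choose the coarsest dyadic level whose side is smaller than this bound. At that level, $\psi(x)$ and $\psi(y)$ lie in different cubes.

The set $\psi(B)$ has diameter at most $s$, so it meets at most $Ce^{d|z|}$ of these cubes. The particles of one cube are consecutive in the sorted list. Hence at most two of the $m_n$ charge both that cube and its complement.

So at most $Ce^{d|z|}$ strata contribute to $\Gamma_k^s(B)$. Apply Lemma A.2(a) to each. ∎

*Proof of Theorem 3.1.* Let $s$ range over $1,\frac12,\frac14,\dots$. Then
$$\int\min(|x-y|,1)^2d\Gamma_k\le4\sum_z\sum_ss^2\,\Gamma_k^s(\square_z).\tag{6}$$
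For $A,A',\beta>0$, summing two geometric series gives
$$\sum_s\min(As^{2-d},A's^\beta)\le C_\beta\,A^{\beta/(d-2+\beta)}\,A'^{(d-2)/(d-2+\beta)}.\tag{7}$$

*One step.* Lemma A.1 gives $\|\min(1,ND_k)\|_q\le C_qR/K$. So by Lemma C.1,
$$\mathbb E[\hat Z_k^2\Gamma_k^s(\square_z)]\le Ce^{d|z|}s^{-d}\frac R{KN^2}.\tag{8}$$
We also have $\hat Z_k\Gamma_k^s(\square_z)\le C\tilde\nu_k(\square_z)/N$. Hence the left side of (8) is at most
$$CN^{-1}\mathbb E[\hat Z_k^3]^{1/2}p_0(\square_z)^{1/2}\le CN^{-1}e^{-c|z|^2}.$$
Combine these two bounds using (6), $R\le K$, and (7) with $\beta=2$. Since $d>2$, a Gaussian factor survives and the sum over $z$ converges. We get
$$q_k\le CN^{-1-2/d}.\tag{9}$$
This is the one-step rate of Li et al. (2022), here on $\mathbb R^d$. If $K\le N^{2/d}$, the theorem follows from (4), (5) and (9).

*Many steps.* Suppose $K>N^{2/d}$. The total mass of $\Gamma_k$ is $1/(2N)$. So the events $G_k^c$ contribute at most
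$$CKN^{-1}\max_k\mathbb P(G_k^c)^{1/2}\le C/N$$
to $\sum_kq_k$.

On $G_k$, bound one factor $\Gamma_k^s(B)^{1/2}$ by Lemma C.1. Then apply Lemma B.1 with $U=\square_z$ and
$$Y_k=Ce^{d|z|/2}N^{-1}\hat Z_k\min(1,ND_k)^{1/2}.$$
This gives
$$\sum_k\mathbb E[1_{G_k}\hat Z_k^2\Gamma_k^s(\square_z)]\le Ce^{-c|z|^2}\frac{\sqrt R}{Ns}.$$
Together with (6), (8), and (7) with $\beta=1$, we obtain
$$\sum_kq_k\le\frac CN+C\sum_z\sum_s\min\Big(e^{d|z|}\frac R{N^2}s^{2-d},\ e^{-c|z|^2}\frac{\sqrt R}Ns\Big)\le\frac CN+C\Big(\frac R{N^2}\Big)^\gamma.$$
The last step uses $\frac1{d-1}+\frac{d-2}{2(d-1)}=\gamma$. Equations (4) and (5) complete the proof. ∎

## D. Proof of Theorem 3.2

We first show that a fixed fraction of the links in the sorted list are noisy. The entropy inequality then makes their endpoints cluster. Clustering is possible only if the total resampling noise is large, and suitable test functions detect that noise.

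### D.1 A set across which weight must flow

The function $V$ is not identically zero. Otherwise $\partial_t\hat g=\Delta\hat g-x\cdot\nabla\hat g$, so $\hat g_t=P_tg_0$. Then $P_T(g_0-1)=0$, and injectivity of Gaussian convolution gives $u\equiv0$.

Choose $t\in(0,T)$ with $V_t\not\equiv0$. Since $V_t$ has compact support, it is not constant. So the signed measure $(V_t-\hat\pi_tV_t)\hat\pi_t$ is nonzero.

Injective Borel maps between Polish spaces send Borel sets to Borel sets (Kechris, 1995, Corollary 15.2). The image of this measure under $\theta$ is therefore nonzero, and it gives nonzero mass to some half-line.

By continuity in $t$, there are a set $O=\{\theta\le\tau_0\}$, an interval $I=[t',t'']\subset(0,T)$ with $t'<t''$, and $c_0>0$ such that
$$|\operatorname{Cov}_{\hat\pi_t}(V_t,1_O)|\ge4c_0\qquad(t\in I).\tag{10}$$
Let $\mathcal K=\{k:t_k,t_{k+1}\in I\}$ and $k_0=\lceil t'/\delta\rceil$. If $\ell$ is large, then $N$ and $K$ are large, $K\ge N^{2/d}$, and $|\mathcal K|\ge cK$.

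### D.2 Localizing the noise

Let $q_l^A$ be defined like $q_l$, with the integral restricted to $|x|\le A$. Put $Q_A=\sum_{l\ge k_0}q_l^A$ and
$$[F]_A=\sup_{|x|,|y|>A,\ x\neq y}\frac{\|F(x)-F(y)\|}{\min(|x-y|,1)} .$$

**Lemma D.1.** *For $A\ge A_0$ and $k\ge k_0$,*
$$\operatorname{Var}\nu_k(F)\le\frac CN\|P_{T-t_k}F\|_{\rm BL}^2+C\sum_{l=k}^{K-1}\|P_{t_l-t_k}F\|_{\rm BL}^2\Big(\frac\delta N+q_l^A\Big)+C\sup_{t\le T}[P_tF]_A^2 ,$$
*where $C$ does not depend on $A$ or $F$.*

*Proof.* We first show that $\sum_lq_l\le C$. For all $x$ and $y$,
$$|x-y|\le C\Big|\frac x{\hat g_l(x)}-\frac y{\hat g_l(y)}\Big|+C\Big|\frac1{\hat g_l(x)}-\frac1{\hat g_l(y)}\Big| .$$
This is clear if both points lie outside the ball of radius $A_0$. If, say, $|y|\le A_0$, it follows by adding and subtracting $y/\hat g_l(x)$.

Apply (1) with $k=0$ to the function $x\mapsto(1,x)$, whose image under $P_t$ is $(1,\kappa_tx)$. By (3), we get $\sum_lq_l\le C\operatorname{Var}\nu_0((1,x))\le C$.

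For general $F$, split each $\mathrm{Res}_l$ in (1) into two parts. Pairs with a point in the ball of radius $A$ give the terms with $q_l^A$, by symmetry of $\Gamma_l$. On the other pairs $\hat g_l=1$, and together they contribute at most $\sup_t[P_tF]_A^2\sum_lq_l$. ∎

### D.3 Many links are noisy

**Lemma D.2.** *There are constants $A_1\ge A_0$, $C_0$ and $\epsilon_0>0$ with the following property. If $\ell$ is large enough and $Q_{A_1}\le\epsilon_0$, then for each $k\in\mathcal K$ the event*
$$\Omega_k=G_k\cap\big\{D_k\le C_0\delta,\ \ \hat Z_k\ge1/C_0,\ \ \max_j|S_j-j|\ge c_0N\delta\big\}$$
*has probability at least $0.7$.*

*Proof.* Let $\Omega_k'$ be the same event without the last condition. By Lemma A.1, we can choose $C_0$ so that $\mathbb P(\Omega_k')\ge0.9$ for large $\ell$. On $\Omega_k'$,
$$\tilde\nu_k(\{y_j\})\ge c/N\quad\text{for all }j.\tag{11}$$

Put $J(f)=(N\delta)^{-1}\sum_j(a_j-1)f(y_j)$. The particles in $O$ form an initial segment of the sorted list. So $N\delta J(1_O)=S_j-j$ for some $j$, and it suffices to show that $|J(1_O)|\ge c_0$.

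On $\Omega_k'$, Cauchy–Schwarz and (11) give
$$|J(1_O)-J(f)|^2\le C\tilde\nu_k(|1_O-f|^2).$$
The right side has mean $Cp_0(|1_O-f|^2)$. Using (10), fix $f\in C_c^\infty$ so close to $1_O$ in $L^2(p_0)$ that
$$\mathbb P\big(\Omega_k',\ |J(1_O)-J(f)|>c_0\big)\le0.1,\qquad |\operatorname{Cov}_{\hat\pi_t}(V_t,f)|\ge3c_0\quad(t\in I).$$

Let $\mu$ be the empirical measure of $X_{k+1}^{1:N}$. In the expression
$$J(f)=\frac1{N\delta\bar w}\sum_i(w^i-\bar w)f(\tilde X_k^i),$$
replace $\bar w$ by $1$ in the denominator, and replace $f(\tilde X_k^i)$ by $f(X_{k+1}^i)$. By Lemma A.1, this changes $J(f)$ by $O(\sqrt\delta)$ in $L^1$. The result equals
$$\frac1N\sum_i\frac{w^i-1}\delta\big(f(X_{k+1}^i)-\mu f\big).$$
Given $\mathcal F_{k+1}$, this has mean $\operatorname{Cov}_\mu(V_{k+1},f)+O(\sqrt\delta)$ and variance $O(1/N)$.

It remains to compare $\mu$ with $\hat\pi_{k+1}$. We have
$$\mu h=\frac{\nu_{k+1}(\hat g_{k+1}h)}{\nu_{k+1}(\hat g_{k+1})}.$$
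For $h\in\{1,f,V_{k+1},fV_{k+1}\}$, the function $F=\hat g_{k+1}h$ has bounded BL norm and is constant outside a fixed ball. Hence $\sup_{t\le T}[P_tF]_A\to0$ as $A\to\infty$, uniformly in $k$ and $K$.

By Lemma D.1, the four variances $\operatorname{Var}\nu_{k+1}(F)$ can be made as small as we wish. To do so, choose $A_1$ large, then $\epsilon_0$ small and $\ell$ large. With such choices,
$$|J(f)-\operatorname{Cov}_{\hat\pi_{k+1}}(V_{k+1},f)|\le c_0$$
with probability at least $0.9$. A union bound concludes. ∎

**Lemma D.3.** *If $\ell$ is large enough, then on $\Omega_k$ there is a set $\mathcal J_k\subset\{1,\dots,N-1\}$ such that:*

- *$|\mathcal J_k|\ge2c_1N$, for a constant $c_1>0$;*
- *$e_j\ge cR/K$ for all $j\in\mathcal J_k$;*
- *$\mathcal J_k$ is a union of at most $CN/R$ runs of consecutive indices.*

*Proof.* Put $M=c_0N\delta$ and $\tau=\min(M,1/2)/4$, so that $\tau\asymp R/K$. The walk $S_j-j$ starts at $0$, has steps $a_j-1$, and reaches absolute value at least $M$. Its distance to $\mathbb Z$ is $e_j$.

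The points of $[0,M]$ at distance at least $2\tau$ from $\mathbb Z$ have measure at least $M/3$. The same holds for $[-M,0]$. So the steps whose segments contain such a point have total length at least $M/3$. By Cauchy–Schwarz, their number is at least
$$\frac{(M/3)^2}{ND_k^2}\ge cN .$$
At most $4ND_k^2/\tau^2\le CN/R^2$ steps are longer than $\tau/2$. Since $R$ is large, at least $2c_1N$ indices therefore satisfy $e_j\ge3\tau/2$.

Let $\mathcal J_k$ be the union of the maximal runs of $\{j:e_j\ge\tau\}$ that contain such an index. Since $e_0=0$, each of these runs requires a separate upcrossing of $[\tau,3\tau/2]$. The total variation of $(e_j)$ is at most $ND_k$. So there are at most $2ND_k/\tau\le CN/R$ runs. ∎

### D.4 Clustering

**Proposition D.4.** *There is $A$ such that $N^{-1}+Q_A\ge c\,\mathcal R_{N,K}$ for all $N$ and $K$.*

*Proof.* We will take $A\ge A_1$. The claim is immediate if $\ell$ is bounded or $Q_{A_1}>\epsilon_0$, so assume that Lemmas D.2 and D.3 apply.

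Let $\Phi_k$ be the event that $\Omega_k$ holds and at most $c_1N$ of the $y_j$ lie outside the ball $B(0,A_2)$. By (11), $\mathbb E\tilde\nu_k=p_0$ and Markov's inequality, we can fix $A_2$ so that $\mathbb P(\Phi_k)\ge1/2$ for all $k\in\mathcal K$.

Write $\langle Y\rangle=|\mathcal K|^{-1}\sum_{k\in\mathcal K}\mathbb EY_k$, and put $\Lambda=N/\sqrt R$.

*Step 1: few components.* On $\Phi_k$, let $\mathcal Y_k=\{y_j:j\in\mathcal J_k\}$. For $s\le1$, join two points of $\mathcal Y_k$ when their distance is less than $s$. Let $\mathrm{comp}_k(s)$ be the number of connected components.

Take the largest index $j$ in a component. Either $j$ ends a run of $\mathcal J_k$, or $|y_j-y_{j+1}|\ge s$. In the second case, Lemma A.2(b) shows that the cube $B\in\mathcal B_s$ containing $y_j$ has
$$\Gamma_k^s(B)\ge\frac{cR}{KN^2}.$$
Each cube meets at most one component. Therefore
$$\mathrm{comp}_k(s)\le\frac{CN}R+C\Lambda\sqrt K\sum_{B\in\mathcal B_s}\Gamma_k^s(B)^{1/2}.$$
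Apply Lemma B.1 with $Y_k=1$ and $U=\mathbb R^d$, using $\hat Z_k\ge1/C_0$ on $\Phi_k$ and $N/R\le\Lambda$. We get
$$\langle1_\Phi\,\mathrm{comp}(s)\rangle\le\min(N,\ C\Lambda/s).\tag{12}$$

*Step 2: few occupied cubes.* Let $r\le\Lambda^{-1/(d-1)}$, and let $\mathrm{occ}_k(r)$ count the cubes of $\mathcal B_r$ that meet $\mathcal Y_k$.

Run Kruskal's algorithm on $\mathcal Y_k$ using the edges shorter than $r$. The resulting forest has $\mathrm{comp}_k(r)$ trees. For $s\le r$, it has $\mathrm{comp}_k(s)-\mathrm{comp}_k(r)$ edges of length at least $s$. So its total length is at most $\int_0^r\mathrm{comp}_k(s)\,ds$.

A tree of length $h$ meets at most $C(1+h/r)$ cubes of $\mathcal B_r$. Since $\mathrm{comp}_k$ is nonincreasing,
$$\mathrm{occ}_k(r)\le\frac Cr\int_0^r\mathrm{comp}_k(s)\,ds .$$
Integrate (12), and note that $Nr/\Lambda\le\sqrt R\,\Lambda^{-1/(d-1)}=\ell^\gamma$. This gives
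$$\langle1_\Phi\,\mathrm{occ}(r)\rangle\le C\Lambda'/r,\qquad\Lambda':=\Lambda\log(e+\ell).\tag{13}$$

*Step 3: the smoothed cloud has a large norm.* Let $F_r(x)=\phi_r(\cdot-x)$, viewed as an element of $L^2(B(0,A_2+1))$.

On $\Phi_k$, the points of $\mathcal Y_k$ in $B(0,A_2)$ have total $\tilde\nu_k$-mass at least $c$, by (11). On each cube $B\in\mathcal B_r$ containing one of them, $\tilde\nu_k*\phi_r\ge cr^{-d}\tilde\nu_k(B)$. Summing over these cubes,
$$\|\tilde\nu_k(F_r)\|^2\ge cr^{-d}\sum_B\tilde\nu_k(B)^2\ge\frac{cr^{-d}}{\mathrm{occ}_k(r)} .$$
By Cauchy–Schwarz, $\langle1_\Phi/\mathrm{occ}(r)\rangle\,\langle1_\Phi\,\mathrm{occ}(r)\rangle\ge1/4$. Combining this with (13), and using (2) with Jensen's inequality,
$$\big\langle\|\nu(F_r)\|^2\big\rangle\ge\big\langle\|\tilde\nu(F_r)\|^2\big\rangle\ge c\,r^{1-d}/\Lambda'.\tag{14}$$

*Step 4: a large norm requires noise.* We have $P_tF_r(x)=\phi_{\sqrt{r^2+\lambda_t}}(\cdot-\kappa_tx)$. Hence
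$$\|P_tF_r\|_{\rm BL}^2\le C(r^2+t)^{-1-d/2},\qquad\|p_0F_r\|\le C.$$
Take $A=\max(A_1,\,e^T(A_2+2)+1)$. For $|x|\ge A-1$, the point $\kappa_tx$ is at distance at least $1$ from $B(0,A_2+1)$. At such distances, Gaussian kernels and their gradients are bounded uniformly in the bandwidth. Thus $[P_tF_r]_A\le C$.

If $\delta\le r^2$, then
$$\sum_{j\ge0}\delta(r^2+j\delta)^{-1-d/2}\le Cr^{-d}.$$
Average Lemma D.1 over $k\in\mathcal K$, exchange the sums over $k$ and $l$, and use $T-t_k\ge T-t''>0$. We obtain
$$\big\langle\|\nu(F_r)\|^2\big\rangle\le C_1+C_1r^{-d}(N^{-1}+Q_A).\tag{15}$$

Now choose $r=\epsilon\Lambda'^{-1/(d-1)}$, with the constant $\epsilon\le1$ so small that the right side of (14) is at least $2C_1$. The condition $\delta\le r^2$ holds for large $\ell$, because
$$r^2K\ge r^2R=\epsilon^2\ell^{2\gamma}\log^{-2/(d-1)}(e+\ell).$$
Comparing (14) with (15) gives
$$N^{-1}+Q_A\ge r^d=\frac{\epsilon^d}N\Big(\frac\ell{\log^2(e+\ell)}\Big)^\gamma .$$
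This proves the proposition. ∎

### D.5 Test functions that detect the noise

**Lemma D.5.** *For each $A$ there is $F\in C_c^\infty(\mathbb R^d;\mathbb R^m)$ with $p_0F=0$ such that $H_t=P_tF/\hat g_t$ satisfies*
$$|H_t(x)-H_t(y)|\ge c\min(|x-y|,1)$$
*for all $t\in[t',T]$, $|x|\le A$ and $y\in\mathbb R^d$.*

*Proof.* Write $y=x+s\omega$ with $|\omega|=1$. For scalar $F\in C_c^\infty$, consider the quotient
$$\frac{H_t(x+s\omega)-H_t(x)}{\min(s,1)} .$$
It extends continuously to the compact set of $(t,x,\omega,s)$ with $s\in[0,\infty]$. Its value is $\omega\cdot\nabla H_t(x)$ at $s=0$ and $-H_t(x)$ at $s=\infty$.

At each point of this set, the quotient equals $\int Fh$ for a nonzero function $h$. This $h$ is a linear combination of Gaussian densities with covariance $\lambda_tI$ and their first derivatives. Since $\lambda_t<1$, we have $h/p_0\to0$ at infinity, so $h$ is not a multiple of $p_0$.

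Hence some $F\in C_c^\infty$ with $p_0F=0$ makes the quotient nonzero near that point. By compactness, finitely many such functions suffice. Take them as the coordinates of $F$. ∎

*Proof of Theorem 3.2.* Take $A$ from Proposition D.4 and $F$ from Lemma D.5. The vector $\Xi=\nu_{k_0}(P_{t_{k_0}}F)$ is centred, and $P_TF$ is not constant. By (1),
$$\mathbb E|\Xi|^2\ge N^{-1}\operatorname{Var}_{p_0}(P_TF)+cQ_A\ge c\,\mathcal R_{N,K}.$$
So $\mathbb E\Xi_i^2\ge c\,\mathcal R_{N,K}$ for some $i\le m$.

(i) Since $\Xi_i=\mathbb E[\nu_0(F_i)|\mathcal F_{k_0}]$, we have $\operatorname{Var}\nu_0(F_i)\ge\mathbb E\Xi_i^2$. The function $F_i/g_0$ is smooth, has compact support, and has $\pi$-mean zero. Apply (5) to a constant multiple of it. For $N\ge N_0$, the term $CN^{-2}$ is absorbed.

(ii) Choose a smooth $\eta$ with $\eta(0)=1$ that vanishes on $[t',T]$. For small $a$, the perturbed potentials are positive and satisfy Assumption 2.1. The run down to step $k_0$ does not depend on $v$. Conditioning on $\mathcal F_{k_0}$ therefore gives
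$$\mathcal Z^2\,\mathcal V^v_{N,K}\ge\|\Xi_0+v\cdot\Xi\|_2^2,\qquad\Xi_0=\nu_{k_0}(P_{t_{k_0}}g_0)-\mathcal Z .$$
Suppose that $v$ and $v'$ differ only in coordinate $i$, and that both variances are at most $\varepsilon^2\mathcal R_{N,K}$. The triangle inequality gives
$$|v_i-v_i'|\,\|\Xi_i\|_2\le2\mathcal Z\varepsilon\,\mathcal R_{N,K}^{1/2},$$
so $|v_i-v_i'|\le C\varepsilon$. Fubini's theorem concludes. ∎

## E. Proof of Theorem 3.4

Give the particles unnormalized weights $W_k^i$, with $W_K^i=1$. At each step, multiply $W^i$ by $w^i$. Let $\hat Z_k$ be the mean of the weights, and reset all weights to $\hat Z_k$ at each resampling. Put
$$\nu_k(F)=\frac1N\sum_iW_k^i\frac{F(X_k^i)}{\hat g_k(X_k^i)},$$
and define $\tilde\nu_k$ in the same way before resampling.

Lemma A.1 and induction give $\max_i\|W_k^i\|_q\le C_q$. Lemma A.3 holds with the same proof, and $\mathrm{Res}_l=0$ at steps without resampling.

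The proof of (9) needs only the moments of $\hat Z_k$, the identity $\mathbb E\tilde\nu_k=p_0$, and Lemma C.1 with the minimum replaced by $1$. All three remain valid. Set $\beta=\lceil K/b\rceil N^{-2/d}$. Then
$$N\sum_l\mathrm{Res}_l(g_l)\le C\beta,\qquad\operatorname{Var}\hat Z_l\le C(1+\beta)/N.\tag{16}$$

Let $\mathcal Z_k=p_0\hat g_k=\mathbb E\hat Z_k$. Let $l\ge k$ be the most recent resampling step, or $l=K$ if there has been none. Then $l-k\le b-1$, and
$$\|W_k^i-\mathcal Z_k\|_2\le\|W_k^i-\hat Z_l\|_2+\|\hat Z_l-\mathcal Z_l\|_2+|\mathcal Z_l-\mathcal Z_k|\le C\Big(\frac{b-1}K+N^{-1/2}+\beta\Big).\tag{17}$$

For $y\sim\hat\pi_k(\cdot|x)$, put
$$\mathsf v_k(x)=\operatorname{Var}\big(\mathsf L\,g_k(y)\big)=g_{k+1}(x)^2\,\chi^2\big(\pi_k(\cdot|x)\,\|\,\hat\pi_k(\cdot|x)\big).$$
As in Lemma A.3, $\mathsf v_k\le C\delta$, and
$$N\,\mathrm{Mov}_k(g_k)=\mathbb E\Big[\frac1N\sum_i(W_{k+1}^i)^2\,\frac{\mathsf v_k}{\hat g_{k+1}^2}(X_{k+1}^i)\Big].$$
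Replace one factor $W_{k+1}^i$ by $\mathcal Z_{k+1}$. The error is at most $C\delta$ times the right side of (17). Since $\mathbb E\nu_{k+1}=p_0$, the resulting expression equals
$$\mathcal Z_{k+1}\,p_0\Big(\frac{\mathsf v_k}{\hat g_{k+1}}\Big)=\mathcal Z^2\int\frac{\pi_{k+1}(x)^2}{\hat\pi_{k+1}(x)}\,\chi^2\big(\pi_k(\cdot|x)\,\|\,\hat\pi_k(\cdot|x)\big)\,dx .$$

Finally, $\operatorname{Var}_{p_0}(g_T)=\mathcal Z^2\chi^2(\pi_T\|p_0)$. Insert these identities and (16) into (1), with $k=0$ and $F=g_0$. Summing over the $K$ steps proves the first claim.

For $b=\lceil KN^{-1/d}\rceil$, we have $(b-1)/K\le N^{-1/d}$ and $\beta\le2N^{-1/d}$. This gives the second claim. ∎
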